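\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\eps}{\varepsilon}

\title{\bf Instance-Wise Limits of Sparsification for\\
Gromov-Wasserstein Distance with Uniform Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Spar-GW} method approximates the Gromov-Wasserstein (GW) distance between two $n$-point spaces by optimizing over $s$ randomly chosen entries of the coupling matrix. We determine, input by input, the best value available on such a support. We assume uniform marginals, symmetric relation matrices, a ground cost that is a power of a bounded metric, and $24n\log n\le s\le n^2/8$. The best value is then the GW distance plus the error of quantizing the rows of a relation matrix with $s/n$ random landmarks. This holds up to constant factors in the value and in the number of landmarks, and up to an additive $O(\log^3(n)/n)$. The lower bound applies to every support chosen without looking at the data, when the points are listed in random order. Uniform sampling is therefore optimal among such rules on every input, with the same tolerances. For two copies of one space, the worst-case error has order $(n/s)^{p/k}$ for point clouds in dimension $k>p$ under the $\ell_p$ loss, and order $1/\log n$ for kernel matrices under the $\ell_2$ loss with $s=n^{1+\delta}$, $0<\delta<1$. For two copies of a random graph with expected degree between $C\log^3 n$ and $n/2$, even $n^2/8$ entries give a value within a constant factor of the worst coupling.
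\end{abstract}

\section{Introduction}\label{sec:intro}

The Gromov-Wasserstein (GW) distance compares two datasets through their internal pairwise relations \citep{memoli}. It applies to distance matrices, kernel matrices and adjacency matrices alike \citep{peyre}, but its objective has $n^4$ terms for datasets of size $n$.

Sampling is one way to reduce this cost. \citet{kerdoncuff} sample slices of the cost tensor at each iteration. The \textsc{Spar-GW} method of \citet{li} instead draws $s$ entries of the coupling matrix once, with probabilities that depend only on the marginals, and keeps all other entries at zero. An iteration then costs $O(s^2)$, and the proposed budget is $s=n^{1+\delta}$. Related schemes exist for optimal transport \citep{sparsink} and for multi-block problems over transport polytopes \citep{hu}. The analysis of \citet{li} concerns a stationarity gap. It does not say how far the returned value is from the GW distance, and it leaves the optimal sampling probability as an open question.

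Approximation errors are better understood when one reduces the number of \emph{points}. \citet{mss} relate sketching of metric measure spaces to clustering, and \citet{chowdhury} bound the error of quantized GW. \citet{beier} compare GW and Wasserstein quantization from both sides for Euclidean data. Rates for empirical measures are given by \citet{zhang}, \citet{leung} and \citet{kato}. These results do not cover a sparse coupling, which retains all points and is optimized after its support has been drawn. We know of no earlier instance-wise bound for that problem.

\begin{table}[t]
\centering
\caption{Best value on $s$ sampled entries when the inputs are two copies of one space, so that $\GW=0$. Marginals are uniform and $24n\log n\le s\le n^2/8$. See Corollary~\ref{cor:examples}.}
\label{tab:rates}
\small
\begin{tabular}{llll}
\toprule
Relation matrix & Loss & Worst-case order & Attained by\\
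\midrule
Distances in $[0,1]^k$, $k>p$ & $\ell_p$ & $(n/s)^{p/k}$ & regular grid\\
Kernel, $s=n^{1+\delta}$, $0<\delta<1$ & $\ell_2$ & $1/\log n$ & hypercube\\
Graph, average degree $C\log^3n\le\Delta\le n/2$ & $\ell_p$ & $\Delta/n$ & random graph\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Major contribution.}
We show that one statistic of the input governs sparsification. Let $Q_N(X)$ be the mean loss between a row of the relation matrix of $X$ and the closest of about $N$ random rows. Let $\GW_\cS$ be the best value of a coupling supported on $\cS$. For uniform marginals, symmetric relation matrices, a ground cost that is a power of a bounded metric, and $24n\log n\le s\le n^2/8$, the \textsc{Spar-GW} support satisfies
\begin{equation}\label{eq:main}
c\,\{\GW+Q_{35s/n}(X)\}-\frac{C\log^3n}{n}\;\le\;\EE\,\GW_\cS\;\le\;C\,\{\GW+Q_{s/(72n)}(X)\}.
\end{equation}
No dimension, rank or smoothness assumption is needed. In this sense, $s$ entries resolve a space as finely as $s/n$ landmarks do. The lower bound holds for every solver and for every sampling rule that ignores the data, provided the points come in random order. For uniform marginals, this answers the question about optimal sampling up to constants and the additive term in \eqref{eq:main}. Table~\ref{tab:rates} lists three consequences. The upper bound concerns the best coupling on the support, and we do not claim that a local solver finds it.

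Section~\ref{sec:background} states the problem, and Section~\ref{sec:landmark} defines $Q_N$. The main results are in Section~\ref{sec:theory}. Section~\ref{sec:weights} extends the lower bound to non-uniform marginals under independent sampling, and Section~\ref{sec:examples} treats the three data types. All proofs are in the Appendix.

\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$ with $n\ge3$, and $\log$ for the natural logarithm. For $H\subseteq[n]^2$, put $\T(H)=\sum_{(i,j)\in H}T_{ij}$. We also view $H$ as a bipartite graph between rows and columns. Throughout,
\[
d=s/n,\qquad \eps_n=\log^3(n)/n .
\]

\subsection{GW distance}

The spaces $X$ and $Y$ are given by $n\times n$ relation matrices $\A$ and $\B$. Let $\Pi$ be the set of non-negative matrices whose row and column sums all equal $1/n$. For a ground cost $\cL$, define
\[
\cC_\T(i,j)=\sum_{i',j'}\cL(A_{ii'},B_{jj'})T_{i'j'},\qquad
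\cE(\T)=\sum_{i,j}\cC_\T(i,j)T_{ij},\qquad
\GW=\min_{\T\in\Pi}\cE(\T).
\]

\subsection{Problem statement}

For $\cS\subseteq[n]^2$, let
\[
\GW_\cS=\min\{\cE(\T):\T\in\Pi,\ \T(\cS^c)=0\}.
\]
Our costs are bounded by one, and we set $\GW_\cS=1$ if $\cS$ carries no coupling.

For marginals $a$ and $b$, \textsc{Spar-GW} draws $s$ independent pairs with probabilities $P_{ij}\propto\sqrt{a_ib_j}$. With uniform marginals these are uniform draws, and we call the resulting set the \emph{\textsc{Spar-GW} support}. More generally, an \emph{oblivious support of size $s$} is a random set $\cS$ with $|\cS|\le s$ whose law is invariant under separate permutations of the rows and of the columns. Any rule that ignores $\A$ and $\B$ has this property once the labels of both datasets are shuffled independently. Its entries may be dependent, and its degrees may be arbitrarily uneven. We ask how small $\GW_\cS$ can be for a given pair $(X,Y)$.

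\section{Landmark error of a relation matrix}\label{sec:landmark}

We impose two conditions.
\begin{itemize}
\item[(H.1)] The matrices $\A$ and $\B$ are symmetric.
\item[(H.2)] $\cL=\omega^p$, where $p\ge1$ and $\omega\le1$ is a metric on a set containing all entries of $\A$ and $\B$.
\end{itemize}
Condition (H.2) covers the $\ell_p$ loss $|x-y|^p$ on $[0,1]$ and does not require a decomposable cost. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$.

Define a pseudometric on the rows of $\A$, its balls, and their masses by
\[
r(i,i')^p=\frac1n\sum_{v=1}^n\cL(A_{iv},A_{i'v}),\qquad
D_i(t)=\{i':r(i,i')^p\le t\},\qquad \mu_i(t)=\frac{|D_i(t)|}{n}.
\]
For the $\ell_1$ loss, $r$ is the neighborhood distance of \citet{lovasz}. For $N>0$, the \emph{landmark error} is
\begin{equation}\label{eq:Q}
Q_N(X)=\frac1n\sum_{i=1}^n\int_0^1e^{-N\mu_i(t)}\,dt .
\end{equation}
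To interpret it, draw a Poisson$(N)$ number of uniform rows as landmarks. Then $Q_N(X)$ is the expected value of $r^p$ from a uniform row to its nearest landmark, counted as one if there is no landmark. It can be computed from $\A$ in $O(n^3)$ operations, without solving a transport problem. We define $Q_N(Y)$ from $\B$ in the same way.

\section{Theoretical results}\label{sec:theory}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Assume (H.1)--(H.2), and let $\cS$ be an oblivious support of size $s$, where $n\log n\le s\le n^2/8$. With probability at least $1-1/n$, every $\T\in\Pi$ satisfies
\begin{equation}\label{eq:lower}
\cE(\T)+\T(\cS^c)\;\ge\;c\max\{Q_{35d}(X),Q_{35d}(Y)\}-C\eps_n .
\end{equation}
\end{theorem}

The difficulty is that the cost matrix $\cC_\T$ depends on $\T$, and hence on $\cS$. A solver could try to choose an alignment that makes the sampled entries cheap. We show that only $\exp\{O(\log^2(n)/t)\}$ cost matrices need to be distinguished at cost level $t$. The logarithm of this count produces the term $\eps_n$.

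That term is necessary up to its logarithms. If both inputs are the complete graph, then $Q_{35d}\ge c/n$, but $\GW_\cS=0$ whenever $\cS$ contains a perfect matching. Note also that \eqref{eq:lower} bounds the value. It bounds the error $\GW_\cS-\GW$ when $\GW$ is small compared with the landmark error, as happens for similar spaces.

The term $\T(\cS^c)$ allows for inexact Sinkhorn scaling. Let $\widetilde\T$ be a probability matrix on $\cS$ whose marginals have total $\ell_1$ error $\zeta$. By \citet[Lemma~7]{altschuler}, some $\T\in\Pi$ is within $\ell_1$ distance $2\zeta$ of $\widetilde\T$. Thus $\cE(\widetilde\T)+6\zeta$ is also at least the right-hand side of \eqref{eq:lower}.

The next theorem shows that uniform sampling attains the lower bound.

\begin{theorem}\label{thm:upper}
Assume (H.1)--(H.2), and let $\cS$ be the \textsc{Spar-GW} support with $24n\log n\le s\le n^2$. Then
\[
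\EE\big(\GW_\cS^{1/p}-\GW^{1/p}\big)^p\;\le\;C\min\{Q_{d/72}(X),Q_{d/72}(Y)\}.
\]
\end{theorem}

The order $n\log n$ is already needed for the sample to meet every row. The two theorems together give \eqref{eq:main} and the following optimality property.

\begin{corollary}\label{cor:optimal}
Assume (H.1)--(H.2) and $n\log n\le s\le n^2/2520$. Let $\cS'$ be any oblivious support of size $s$, and let $\cS$ be the \textsc{Spar-GW} support with $2520s$ draws. For every pair $(X,Y)$,
\[
\EE\,\GW_\cS\le C\,(\EE\,\GW_{\cS'}+\eps_n).
\]
\end{corollary}

The law of $\cS'$ may even be tailored to $(X,Y)$, as long as it remains permutation invariant. We have not optimized the constants.

These results do not conflict with Theorem~1 of \citet{li}, which is about stationarity. We also avoid the spectral condition of that theorem. It requires a kernel matrix with bounded condition number and spectral norm at least of order $n^\alpha$, with $\alpha>1/2$. The kernel has entries in $(0,1]$, so its least singular value is at most $\sqrt n$, and the condition cannot hold with fixed constants as $n\to\infty$.

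\section{Lower bound for non-uniform marginals}\label{sec:weights}

In this section, couplings have arbitrary positive probability vectors $a$ and $b$ as marginals. Accordingly, put $r(i,i')^p=\sum_va_v\cL(A_{iv},A_{i'v})$ and $\mu_i(t)=a(D_i(t))$. We consider independent inclusion of entries, which is the model used in the proofs of \citet{li}.

\begin{proposition}\label{prop:weights}
Assume (H.1)--(H.2). Suppose that $\cS$ contains the pairs $(i,j)$ independently, with probabilities at most $\min\{1/2,d_ib_j\}$ for some $d_1,\dots,d_n>0$. With probability at least $1-1/n$, every coupling $\T$ of $a$ and $b$ satisfies
\[
\cE(\T)+\T(\cS^c)\ge c\sum_ia_i\int_0^1e^{-4d_i\mu_i(t)}\,dt-C\log^3(n)\max_ia_i .
\]
\end{proposition}

For example, suppose that all weights lie in $[1/(\Lambda n),\Lambda/n]$ and $s\le n^2/(2\Lambda^3)$. Then the \textsc{Spar-GW} inclusion probabilities $sP_{ij}$ satisfy the hypothesis with $d_i=\Lambda^2s/n$. For such weights, importance sampling is still limited to the resolution of $O(s/n)$ landmarks.

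\section{Examples}\label{sec:examples}

We return to uniform marginals and use the $\ell_p$ loss on $[0,1]$. Let $Y$ be a relabelled copy of $X$, so that $\GW=0$ and $\GW_\cS$ is the approximation error.

\begin{corollary}\label{cor:examples}
Let $24n\log n\le s\le n^2/8$, with $n$ sufficiently large. The bounds on $\EE\,\GW_\cS$ below are for the \textsc{Spar-GW} support. The lower bounds hold with probability at least $1-1/n$ for each oblivious support of size $s$. Constants may also depend on $k$ and $\delta$.
\begin{itemize}
\item[(i)] \emph{Point clouds.} Let $A_{ii'}=\|x_i-x_{i'}\|/\sqrt k$ with $x_i\in[0,1]^k$ and $k>p$. Then $\EE\,\GW_\cS\le C(n/s)^{p/k}$. For the regular grid, $\GW_\cS\ge c(n/s)^{p/k}$.
\item[(ii)] \emph{Kernel matrices.} Let $p=2$ and $s=\lfloor n^{1+\delta}\rfloor$ with $0<\delta<1$. If $\A$ is positive semidefinite, then $\EE\,\GW_\cS\le C/\log n$. When $n$ is a power of two, one such matrix has $\GW_\cS\ge c/\log n$.
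\item[(iii)] \emph{Graphs.} Let $\A$ be the adjacency matrix of a graph with average degree $\Delta\ge C\log^3n$. Suppose that the neighborhoods of any two vertices differ in at least $\Delta/2$ elements. Then $\GW_\cS\ge c\Delta/n$, while every $\T\in\Pi$ has $\cE(\T)\le2\Delta/n$.
\end{itemize}
\end{corollary}

Thus $s=n^{1+\delta}$ entries suffice for a vanishing error on point clouds, although the error reaches the scale $n^{-p/k}$ of the grid only when $s$ has order $n^2$. On kernel matrices the error vanishes, but it may do so only logarithmically.

By Chernoff's inequality, the hypothesis of (iii) holds with high probability for an Erd\H{o}s--R\'enyi graph with edge probability between $2C\eps_n$ and $1/2$. On these graphs, no oblivious support of size $n^2/8$ improves on the worst coupling by more than a constant factor. At that size, the cost $s^2$ already has order $n^4$.

\section{Conclusion}

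Under (H.1)--(H.2) and uniform marginals, an oblivious support with $s$ entries has the resolution of about $s/n$ random landmarks on every input. Further gains, beyond constants and the term $\eps_n$, require a support that depends on the relation matrices. The optimal sampling rule for strongly non-uniform marginals and the exact power of the logarithm in $\eps_n$ are not determined here.

\appendix
\section{Technical details}

We first prove three lemmas for the lower bound. Put $\beta=2^{p+2}$ and $\beta'=2^p\beta$. Call $H\subseteq[n]^2$ \emph{$t$-local} if any two rows $i,i'$ with a common neighbor in $H$ satisfy $r(i,i')^p\le\beta t$.

The first lemma estimates the cost matrix from a sample of the coupling. This device is used algorithmically by \citet{arora} and \citet{kerdoncuff}; here it serves for counting.

\begin{lemma}\label{lem:net}
For each $t\in(0,1]$ there is a deterministic family $\cF_t$ of $t$-local sets, with $\log|\cF_t|\le20\log^2(n)/t$, such that for every $\T\in\Pi$ some $H\in\cF_t$ contains $\{\cC_\T\le t\}$.
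\end{lemma}

\begin{proof}
Let $\nu=\lceil9\log(n)/t\rceil\le10\log(n)/t$. To each list of $\nu$ pairs $(i_l,j_l)$, associate
\[
H=\Big\{(i,j):\frac1\nu\sum_{l=1}^\nu\cL(A_{ii_l},B_{jj_l})\le2t\Big\}.
\]
There are at most $n^{2\nu}$ such sets. Let $\cF_t$ consist of the $t$-local ones.

Given $\T$, draw the pairs independently from $\T$. The summands lie in $[0,1]$ and have mean $\cC_\T(i,j)$. By Chernoff's inequality, a pair with $\cC_\T\le t$ is excluded from $H$ with probability at most $e^{-\nu t/3}$, and a pair with $\cC_\T>4t$ is included with probability at most $e^{-\nu t/2}$. Since $n^2e^{-\nu t/3}<1$, some list gives $\{\cC_\T\le t\}\subseteq H\subseteq\{\cC_\T\le4t\}$.

The marginal constraint gives $r(i,i')^p=\sum_{v,v'}\cL(A_{iv},A_{i'v})T_{vv'}$. Minkowski's inequality in $L^p(\T)$ then yields
\[
r(i,i')\le\cC_\T(i,j)^{1/p}+\cC_\T(i',j)^{1/p}\qquad\text{for every }j.
\]
Hence this $H$ is $t$-local.
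\end{proof}

Fix a $t$-local set $H$ and $h\in(0,1/8]$. Let $J_i=\{j:(i,j)\in H\}$, and define
\begin{gather*}
I=\{i:\mu_i(\beta't)\le h\},\qquad I^+=\{i:\mu_i(\beta t)\le h\},\\
I'=\{i\in I:|J_i|\le2hn\},\qquad J=\bigcup_{i\in I'}J_i .
\end{gather*}
These sets depend on neither $\cS$ nor $\T$, and $I'\subseteq I\subseteq I^+$.

\begin{lemma}\label{lem:packing}
Each column lies in $J_i$ for at most $hn$ indices $i\in I'$. Moreover, every $\T\in\Pi$ satisfies
\[
|I\setminus I'|\le n\T(H^c),\qquad |J|\le|I^+|+n\T(H^c).
\]
\end{lemma}

\begin{proof}
If $i\in I$, all $H$-neighbors of the columns in $J_i$ lie in $D_i(\beta t)$, which has at most $hn$ elements. This proves the first claim.

Choose a maximal set $W\subseteq I\setminus I'$ for which the sets $J_i$, $i\in W$, are disjoint. By maximality and locality, the balls $D_i(\beta t)$, $i\in W$, cover $I\setminus I'$. Hence $|I\setminus I'|\le hn|W|$. For $i\in W$, the columns in $J_i$ carry mass greater than $2h$. At most $h$ of it lies on $H$, because that part comes from rows in $D_i(\beta t)$. By disjointness, $\T(H^c)\ge h|W|$, which proves the second claim.

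Finally, an $H$-neighbor $i'$ of a column in $J$ lies in $D_i(\beta t)$ for some $i\in I$. Then $D_{i'}(\beta t)\subseteq D_i(\beta't)$, so $i'\in I^+$. The mass $|J|/n$ of the columns in $J$ is therefore at most $|I^+|/n+\T(H^c)$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $\cS$ be an oblivious support of size $dn$, with $d\le n/8$. Suppose that $K=hd\ge1$, and put $\gamma=e^{-8K}/2$. Let $M\ge4$ and $x>0$. With probability at least $1-e^{-x}$, every $\T\in\Pi$ satisfies
\[
2n\{\T(H^c)+\T(\cS^c)\}\ge\gamma|I|-\frac{4|I^+|}{M}-8K^2M^3x .
\]
\end{lemma}

\begin{proof}
By invariance and conditioning, we may assume that $\cS=\{(i,j):(\pi(i),\sigma(j))\in\cS_0\}$, where $\cS_0$ is fixed, $|\cS_0|\le dn$, and $\pi,\sigma$ are independent uniform permutations. Call a column a \emph{hub} if its degree in the support exceeds $Md$. There are at most $n/M$ hubs.

Let $Z$ count the rows $i\in I'$ that have no $\cS$-neighbor in $J_i$ other than hubs. Let $Z'$ count the hubs in $J$, and put $F=Z-Z'$. The mass of the rows counted by $Z$ lies on $H^c$, on $\cS^c$, or in the hubs of $J$. Hence, for all $\T\in\Pi$,
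\begin{equation}\label{eq:F}
\Gamma:=n\{\T(H^c)+\T(\cS^c)\}\ge F .
\end{equation}

\emph{Mean of $F$.} At least half of the rows of $\cS_0$ have degree at most $2d\le n/4$. For $i\in I'$, the set $\sigma(J_i)$ avoids the $g\le2d$ neighbors of such a row with probability
\[
\prod_{l=0}^{g-1}\Big(1-\frac{|J_i|}{n-l}\Big)\ge\Big(1-\frac{8h}3\Big)^{2d}\ge e^{-8K}.
\]
Here we used $1-y\ge e^{-3y/2}$ for $0\le y\le1/3$. Thus $\EE F\ge\gamma|I'|-|J|/M$.

\emph{Concentration of $F$.} Reveal $\sigma(j)$ for $j\in J$ and then $\pi(i)$ for $i\in I'$. These $m=|J|+|I'|$ values determine $F$. Averaging over $\pi$ gives
\[
\EE(Z\mid\sigma)=\sum_{i\in I'}\Big(1-\frac{|N_i(\sigma)|}n\Big),
\]
where $N_i(\sigma)$ is the union of the $\cS_0$-neighborhoods of the non-hub columns in $\sigma(J_i)$. By Lemma~\ref{lem:packing}, changing one value $\sigma(j)$ affects at most $hn$ summands, each by at most $Md/n$. It changes $Z'$ by at most one. So a transposition in $\sigma$ changes $\EE(F\mid\sigma)$ by at most $2(KM+1)\le4KM$. A transposition in $\pi$ changes $F$ by at most $2$.

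The completions of a permutation under two choices of the next revealed value correspond by a transposition, as in \citet{maurey}. All increments of the Doob martingale of $F$ are therefore bounded by $4KM$. By Azuma's inequality, with probability at least $1-e^{-x}$,
\[
F\ge\EE F-4KM\sqrt{2mx}\ge\gamma|I'|-\frac{2m}M-8K^2M^3x ,
\]
because $4KM\sqrt{2mx}\le m/M+8K^2M^3x$. Lemma~\ref{lem:packing} gives $|I'|\ge|I|-\Gamma$ and $m\le2|I^+|+\Gamma$. Substitute these bounds in \eqref{eq:F} and use $1+\gamma+2/M\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $t_l=2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. For each $l$, each $H\in\cF_{t_l}$ and each integer $1\le K\le d/8$, apply Lemma~\ref{lem:random} with
\[
h=K/d,\qquad M=2^{p+4}/\gamma,\qquad x=25\log^2(n)/t_l .
\]
Do the same with the roles of $X$ and $Y$ exchanged. All conclusions hold together, except with probability at most $2n^2e^{-5\log^2n}\le1/n$. We work on this event and prove the bound for $X$.

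Fix $\T\in\Pi$, and put $V=\cE(\T)+\T(\cS^c)$. For a given $K$, let
\[
f(t)=\frac1n|\{i:d\mu_i(t)\le K\}|,\qquad \kappa_K=\int_0^1f(t)\,dt .
\]
The function $f$ is non-increasing and vanishes for $t\ge1$. For each $l$, choose $H\in\cF_{t_l}$ containing $\{\cC_\T\le t_l\}$. Then
\begin{equation}\label{eq:scale}
2\{\T(\cC_\T>t_l)+\T(\cS^c)\}\ge\gamma f(\beta't_l)-\frac4Mf(\beta t_l)-\frac{200K^2M^3\log^2n}{nt_l}.
\end{equation}
Multiply by $t_l$ and sum over $l$. We have $\sum_lt_l\le2$, and comparison with integrals gives
\[
\sum_lt_l\T(\cC_\T>t_l)\le2\cE(\T),\qquad
\sum_lt_lf(\beta t_l)\le\frac{2\kappa_K}\beta,\qquad
\sum_lt_lf(\beta't_l)\ge\frac{\kappa_K}{\beta'}-\frac1n .
\]
Our choice of $M$ makes $8/(\beta M)=\gamma/(2\beta')$. Hence
\[
4V\ge\frac{\gamma\kappa_K}{2\beta'}-CK^2M^3\eps_n .
\]
Since $K^2M^3\le Ce^{26K}$, it follows that $\kappa_K\le Ce^{34K}(V+\eps_n)$.

Let $K_*=\lfloor d/8\rfloor$. For every $\mu>0$,
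\[
e^{-35d\mu}\le\sum_{K=1}^{K_*}e^{-35(K-1)}\mathbf 1\{d\mu\le K\}+e^{-35K_*}.
\]
The last term is at most $C/n$, because $d\ge\log n$. Inserting this inequality in \eqref{eq:Q} gives
\[
Q_{35d}(X)\le\sum_{K=1}^{K_*}e^{-35(K-1)}\kappa_K+\frac Cn\le C(V+\eps_n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first construct a cheap perfect matching in $\cS$ for an arbitrary pseudometric $r\le1$ on $[n]$. Let $R_i(u)$ be the least radius of a closed $r$-ball about $i$ that contains at least $u$ points. Put
\[
u_l=\min\{n,3^l\lceil n/d\rceil\},\qquad w_l=du_l/n,\qquad 0\le l\le l_*,
\]
where $l_*$ is the first index with $u_{l_*}=n$. Since $2\le d\le n$, we have
\begin{equation}\label{eq:w}
\max\{1,3^{l-1}\}\le w_l\le2\cdot3^l,\qquad\text{and}\qquad w_{l-1}\ge w_l/3\ \text{ for }l\ge1.
\end{equation}
The next lemma iterates a greedy selection of centers in the style of \citet{mettu}.

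\begin{lemma}\label{lem:hierarchy}
There are successively coarser partitions $\cP_0,\dots,\cP_{l_*}=\{[n]\}$ such that each block $U\in\cP_l$ has size in $[u_l,3u_l)$ and a center $z_U\in[n]$. The center $z_l(i)$ of the level-$l$ block containing $i$ satisfies
\[
r(i,z_l(i))\le2\cdot8^lR_i(u_l).
\]
\end{lemma}

\begin{proof}
Start at level $-1$ with singletons, each its own center. Suppose that level $l-1$ has been built and that $r(i,z_{l-1}(i))\le\alpha R_i(u_l)$ for all $i$. Its blocks have size at most $u_l$.

For such a block $W$, let $\rho_W$ be the least radius for which the blocks centered within $\rho_W$ of $z_W$ have total size at least $u_l$. Scan the blocks in non-decreasing order of $\rho_W$. Select $W$ unless the center of an earlier selected block is within $2\rho_W$ of $z_W$. Then assign each block to a nearest selected center, which is within $2\rho_W$ of $z_W$.

Two selected blocks satisfy $r(z_W,z_{W'})>2\max\{\rho_W,\rho_{W'}\}$. A selected $W$ therefore receives all blocks centered within $\rho_W$ of $z_W$, so it receives total size at least $u_l$. Split the received blocks greedily into groups of size in $[u_l,2u_l)$, and add the remainder to the last group. These groups, with center $z_W$, form $\cP_l$.

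Now let $i\in W\in\cP_{l-1}$ and $R=R_i(u_l)$. At least $u_l$ points $i'$ are within $R$ of $i$. Each has $R_{i'}(u_l)\le2R$, so $r(z_W,z_{l-1}(i'))\le(3\alpha+1)R$. Hence $\rho_W\le(3\alpha+1)R$ and $r(i,z_l(i))\le(7\alpha+2)R$. Starting from $\alpha=0$, this recursion gives the claim.
\end{proof}

For a block $U$, write $w(U)=d|U|/n\ge1$. To \emph{repair} a matching in $\cS\cap(U\times U)$ means to augment it within that graph, along paths that insert at most $4w(U)$ edges each, until no such path remains. We obtain short augmenting paths from expansion, following \citet{motwani}.

\begin{lemma}\label{lem:repair}
Let $\cS$ be the \textsc{Spar-GW} support. Fix a block $U$, and put $m=|U|$, $w=w(U)$ and $\eta=e^{1-w/12}$. With probability at least $1-10e^{-w/4}$, every repaired matching in $\cS\cap(U\times U)$ leaves fewer than $\eta m$ rows of $U$ unmatched.
\end{lemma}

\begin{proof}
Call $U$ \emph{expanding} if every set of $x\ge\eta m$ rows, or of $x\ge\eta m$ columns, has more than $\min\{2x,m/2\}$ neighbors in $\cS\cap(U\times U)$. A violation is witnessed by a set of size $x$ on one side and a set of size at most $\min\{2x,m/2\}$ that contains its neighbors. The latter is a union of two sets of size at most $x$. For each side and each $x$, there are thus at most $(em/x)^{3x}\le e^{wx/4}$ witnesses. A witness requires all $s$ draws to miss at least $xm/2$ given pairs, which has probability at most $e^{-wx/2}$. So $U$ fails to expand with probability at most $2\sum_{x\ge1}e^{-wx/4}\le10e^{-w/4}$.

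Suppose that $U$ expands and that a matching leaves at least $\eta m$ rows unmatched. It leaves equally many columns unmatched. Direct all support edges from rows to columns, and add a reverse arc for each matching edge. Let $V_g$ be the set of rows reachable from an unmatched row using at most $g$ forward arcs. Unless $V_g$ has an unmatched neighbor, $V_{g+1}$ contains the partners of all its neighbors. In that case $|V_{g+1}|>\min\{2|V_g|,m/2\}$.

Take $g=\max\{1,\lceil\log_2(1/\eta)\rceil\}\le w/8+1$. Either an unmatched column is reached using at most $g+1$ forward arcs, or $V_g$ has more than $m/2$ elements and more than $m/2$ neighbors. Apply the same argument backwards from the unmatched columns. Either it finds such a short path, or more than $m/2$ columns can reach an unmatched column using at most $g$ forward arcs.

Two sets of more than $m/2$ columns intersect. In all cases, then, some directed path joins an unmatched row to an unmatched column using at most $2g+1\le4w$ forward arcs. A simple such path is augmenting, so the matching was not repaired.
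\end{proof}

\begin{lemma}\label{lem:matching}
Let $\cS$ be the \textsc{Spar-GW} support with $24\log n\le d\le n$. Let $\Psi(\cS)$ be the minimum of $n^{-1}\sum r(i,j)^p$, summed over the edges of a perfect matching in $\cS$, and let $\Psi(\cS)=1$ if there is none. Then $\EE\Psi(\cS)\le CQ_{d/72}(X)$.
\end{lemma}

\begin{proof}
Start with the empty matching. For $l=0,\dots,l_*$, repair it inside each block of $\cP_l$. This is well defined because the partitions are nested. By Lemma~\ref{lem:repair}, the expected number of rows of a block $W$ left unmatched by its repair is at most $13|W|e^{-w(W)/12}$. For the last block $[n]$, we have $\eta n\le1$. The final matching is therefore perfect, except with probability at most
\[
10e^{-d/4}\le10Q_{d/72}(X),
\]
where we used $Q_N\ge e^{-N}$. It remains to bound the expected cost of this matching.

Let $e_U$ count the edges inserted while repairing $U\in\cP_l$, for $l\ge1$. Each augmentation uses up a row left unmatched at level $l-1$. By \eqref{eq:w},
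\[
\EE e_U\le4w(U)\cdot13|U|e^{-w_{l-1}/12}\le C\,9^lu_0e^{-w_l/36}.
\]
Put $\lambda_U=\max_{i\in U}r(z_0(i),z_U)$, which is zero at level $0$. The maximum is attained on a whole block of $\cP_0$, and hence at $u_0$ or more points. By Lemma~\ref{lem:hierarchy},
\[
u_0\lambda_U^p\le\sum_{i\in U}r(z_0(i),z_U)^p\le\sum_{i\in U}\{4\cdot8^lR_i(u_l)\}^p .
\]

An edge $(i,j)$ inserted in $U$ satisfies $r(i,j)\le2R_i(u_0)+2R_j(u_0)+2\lambda_U$. Each index occurs in the final matching at most once as a row and once as a column. Its total cost is thus at most $C\sum_iR_i(u_0)^p+C\sum_{l\ge1}\sum_{U\in\cP_l}e_U\lambda_U^p$. After division by $n$, the expectation is at most
\begin{equation}\label{eq:levels}
C\sum_{l=0}^{l_*}(9\cdot8^p)^le^{-w_l/36}\cdot\frac1n\sum_iR_i(u_l)^p .
\end{equation}
For $t<R_i(u_l)^p$ we have $\mu_i(t)<u_l/n$. So \eqref{eq:Q} gives $n^{-1}\sum_iR_i(u_l)^p\le e^{w_l/72}Q_{d/72}(X)$. Since $w_l\ge3^{l-1}$, the sum \eqref{eq:levels} is at most $CQ_{d/72}(X)$.
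\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Birkhoff's theorem, an optimal coupling is the law of $(\sigma(j),j)$, where $j$ is uniform and $\sigma$ is an independent random permutation with some law $(\theta_\sigma)$. For each fixed $\sigma$, the set $\cS^\sigma=\{(i,\sigma(j)):(i,j)\in\cS\}$ has the same law as $\cS$.

Fix $\cS$, and suppose that it contains a perfect matching. For each $\sigma$, choose a permutation $\pi_\sigma$ with $(\pi_\sigma(j),j)\in\cS$ for all $j$ and
\[
\frac1n\sum_jr(\pi_\sigma(j),\sigma(j))^p=\Psi(\cS^\sigma).
\]
Put $i=\pi_\sigma(j)$ and $v=\sigma(j)$. The law of $(i,j)$ is a coupling supported on $\cS$. Let $(i',v',j')$ be an independent copy of $(i,v,j)$. By Minkowski's inequality,
\[
\GW_\cS^{1/p}\le\|\omega(A_{ii'},A_{vi'})\|_p+\|\omega(A_{vi'},A_{vv'})\|_p+\|\omega(A_{vv'},B_{jj'})\|_p .
\]
The last term is $\GW^{1/p}$. The indices $i'$ and $v$ are uniform and $\A$ is symmetric, so each of the first two terms equals $\|r(i,v)\|_p$. Hence
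\[
\big(\GW_\cS^{1/p}-\GW^{1/p}\big)^p\le2^p\sum_\sigma\theta_\sigma\Psi(\cS^\sigma).
\]
This also holds if $\cS$ has no perfect matching, since then every $\Psi(\cS^\sigma)$ equals one. Take expectations and apply Lemma~\ref{lem:matching}. Exchanging $X$ and $Y$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:optimal}}

\begin{proof}
We always have $\GW_{\cS'}\ge\GW$, and $\GW_{\cS'}=1\ge Q_{35d}(X)$ if $\cS'$ carries no coupling. Theorem~\ref{thm:lower} therefore gives
\[
\GW+Q_{35d}(X)\le C(\EE\,\GW_{\cS'}+\eps_n).
\]
Since $2520/72=35$, Theorem~\ref{thm:upper} gives $\EE\,\GW_\cS\le C\{\GW+Q_{35d}(X)\}$. The same two steps, with $s$ draws in both, prove \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
Lemma~\ref{lem:net} holds for the weighted $r$ with the same proof. Fix $H\in\cF_t$, and call a row $i$ \emph{overloaded} if $b(J_i)>2\mu_i(\beta t)$. Choose a maximal set $W$ of overloaded rows with disjoint sets $J_i$. As in Lemma~\ref{lem:packing}, the overloaded rows have total weight at most $\sum_{i\in W}\mu_i(\beta t)\le\T(H^c)$, for every coupling $\T$.

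Let $\xi_i$ indicate that row $i$ is overloaded or has no $\cS$-neighbor in $J_i$. Then
\[
\sum_ia_i\xi_i\le2\T(H^c)+\T(\cS^c).
\]
The $\xi_i$ are independent. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, we have $\EE\xi_i\ge e^{-4d_i\mu_i(\beta t)}$. Put $f(t)=\sum_ia_ie^{-4d_i\mu_i(t)}$ and $a_*=\max_ia_i$. The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives
\[
\EE\exp\Big(-\sum_ia_i\xi_i/a_*\Big)\le\exp\{-f(\beta t)/(2a_*)\}.
\]
Thus $\sum_ia_i\xi_i\ge f(\beta t)/2-a_*x$ with probability at least $1-e^{-x}$.

Take $t=t_l$ and $x=25\log^2(n)/t_l$, and use a union bound over $l$ and $H\in\cF_{t_l}$. Multiplying by $t_l$ and summing, as after \eqref{eq:scale}, yields
\[
4\{\cE(\T)+\T(\cS^c)\}\ge\frac1{2\beta}\int_0^1f(t)\,dt-\frac1n-Ca_*\log^3n .
\]
Since $a_*\ge1/n$, the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}

\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to estimate $Q_N$. In the lower bounds, $N=35d\le5n$. For the upper bounds, suppose that $[n]$ splits into $m(t)$ sets, within each of which $r^p\le t$. Since $\mu e^{-N\mu}\le1/N$, we then have
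\begin{equation}\label{eq:cover}
\frac1n\sum_ie^{-N\mu_i(t)}\le\frac{m(t)}N .
\end{equation}

(i) We have $r(i,i')\le\|x_i-x_{i'}\|/\sqrt k$, so $m(t)\le Ct^{-k/p}$ for $t\le1$. Integrating $\min\{1,m(t)/N\}$ gives $Q_N\le CN^{-p/k}$.

Now take the grid $\{0,1/(g-1),\dots,1\}^k$. For grid points $x,x',z$,
\[
\big|\,\|x-z\|-\|x'-z\|\,\big|\ge\big|\langle x-x',(x+x')/2-z\rangle\big|/\sqrt k .
\]
For uniform $z$, each coordinate has mean absolute deviation at least $1/4$ about any constant. Condition on all coordinates of $z$ except one in which $x-x'$ is largest in absolute value. This gives $r(i,i')\ge\|x_i-x_{i'}\|/(4k^{3/2})$. Hence $\mu_i(t)\le C(t^{k/p}+1/n)$, and integration over $t\le N^{-p/k}$ gives $Q_N\ge cN^{-p/k}$. This dominates $\eps_n$, because $k>p$.

(ii) Write $A_{ii'}=\langle\phi_i,\phi_{i'}\rangle$ with $\|\phi_i\|\le1$, and put $\Sigma=n^{-1}\sum_i\phi_i\phi_i^\top$. Then $r(i,i')=\|\Sigma^{1/2}(\phi_i-\phi_{i'})\|$. The set $\{\Sigma^{1/2}\phi_i\}$ has Gaussian width at most $(\operatorname{tr}\Sigma)^{1/2}\le1$. By Sudakov's inequality, a set of Gaussian width at most one is covered by $\exp(C/\tau^2)$ balls of radius $\tau$ \citep[Section~7.4]{vershynin}. So $m(t)\le e^{C/t}$, and \eqref{eq:cover} gives $Q_N\le t+e^{C/t}/N$ for every $t>0$. Taking $t=2C/\log N$ proves the upper bound.

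For the lower bound, index the rows by $\{-1,1\}^g$ with $n=2^g$, and put $A_{xy}=1/2+\langle x,y\rangle/(2g)$. Then $r(x,y)^2$ is the Hamming distance divided by $g^2$. Choose $\theta\in(0,1/2)$ with binary entropy at most $1-\delta$. A Hamming ball of radius $\theta g$ has at most $n^{1-\delta}$ points, so $\mu_x(t)\le n^{-\delta}$ for $t\le\theta/g$. Therefore $Q_{35d}\ge e^{-35}\theta/g$, which dominates $\eps_n$.

(iii) Here $n\,r(i,i')^p$ is the size of the symmetric difference of two neighborhoods. So $\mu_i(t)=1/n$ for $t<\Delta/(2n)$, and $Q_{35d}\ge e^{-5}\Delta/(2n)$. This dominates the term $C\eps_n$ in \eqref{eq:lower} once $\Delta/\log^3n$ exceeds a large constant. Finally, $|x-y|^p\le x+y$ for $x,y\in\{0,1\}$, so $\cE(\T)\le2\Delta/n$ for all $\T\in\Pi$.
\end{proof}

\end{document}
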